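# Testing the simplifying assumption with logarithmically many observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent tests of the simplifying assumption are usually considered hopeless in the higher trees of a vine. We show that positive dependence changes this. In a nonparametric class of totally positive factor copulas, every conditional copula is close to one with a bounded number of conditioning variables, whatever the dimension $d$. A greedy decision tree exploits this. The resulting rank test detects every violation of a fixed size from $O(\log d)$ observations, runs in polynomial time, and is valid for all vine structures at once. The order $\log d$ is optimal. It becomes at least polynomial without the factors, and superpolynomial without total positivity. We also prove that the constant conditional correlation test of Kurz and Spanhel, with known transforms, detects monotone alternatives at the rate $n^{-1/2}$ uniformly in the dimension, for Archimedean and one-factor conditioning vectors.

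## 1. Introduction

A vine copula [1, 4] builds a multivariate copula from bivariate conditional copulas. Nearly all applications assume that these do not depend on the value of the conditioning vector. Nagler [19] reviews the debate about this simplifying assumption. Tests for a single conditional copula with few conditioning variables are given in [2, 10, 14].

Kurz and Spanhel [18] addressed whole vines. Their constant conditional correlation (CCC) test compares correlations of partial probability integral transforms (PPITs) across the leaves of a decision tree. In their simulations it loses little power as the dimension grows. Their theory keeps the dimension fixed and needs a correct parametric model for the partial vine copula. They select the vine structure on separate data. They also give up consistency, because consistent tests lose their power quickly in higher trees.

The nonparametric theory of Nagler and Czado [20] likewise fixes $d$. Gauss and Nagler [13] let $d$ grow polynomially with the sample size, for parametric estimation. We know of no test that is proved to work against all alternatives when $d$ grows. Some restriction on the law is unavoidable, because the null hypothesis for an edge contains conditional independence [23].

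We show that total positivity, a few latent factors and a non-degeneracy condition are enough, even if $d$ is nearly exponential in the sample size. No parametric family, sparse graph or truncation level is assumed, and the margins are unknown.

The proof draws on the theory of influences. Friedgut [12] showed that Boolean functions of small total influence essentially depend on few coordinates. Gaussian versions are in [6, 16]. Graham and Grimmett [15] transferred influence inequalities to monotonic measures by a sequential coupling, which we also use. Greedy trees for monotone functions of independent bits are analyzed in [5]. Logarithmic sample sizes are known for sparse parametric attractive models [7, 24]. In our setting the factors force the required sparsity, and they can then be eliminated in favour of observed variables.

Section 2 introduces the model and the structure theorem. Section 3 presents the test and the lower bounds. Section 4 treats the CCC test, and Section 5 concludes. The proofs are in the Appendix.

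We write $U_j$ for the probability integral transform of $X_j$, and $U_D=(U_j)_{j\in D}$. "Increasing" means nondecreasing in every coordinate. The symbol $\|\cdot\|$ denotes the supremum norm, and $\varphi,\Phi$ are the standard normal density and cdf.

## 2. Totally positive factor copulas and their conditional copulas

For distinct $a,b\notin D$, let $C_{ab;D}(\cdot\,;z)$ be the copula of $(U_a,U_b)$ given $U_D=z$. Its average over $U_D$ is the partial copula $C^{\rm P}_{ab;D}$. We use a measure of non-simplifyingness of the type proposed by Derumigny [9].

**Definition 1 (Size of a violation).** Put
$$\Delta_{ab;D}=\mathbb E\,\big\|C_{ab;D}(\cdot\,;U_D)-C^{\rm P}_{ab;D}\big\|.$$
For an R-vine $\mathcal V$, let $\Delta_{\mathcal V}$ be the maximum of $\Delta_{ab;D}$ over its edges $(a,b;D)$.

The simplifying assumption holds for $\mathcal V$ exactly when $\Delta_{\mathcal V}=0$.

**Assumption 1 (The class $\mathcal P_d(r,\beta,L)$).** Let $r\ge1$, $0<\beta\le1$ and $L\ge1$. There is a latent vector $S\in\mathbb R^r$ such that $(S,X)\in\mathbb R^{r+d}$ has a density $e^{-V}$, with $V\in C^2$ and all marginal densities continuous, and the following hold.

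- **(A1) Total positivity.** All mixed second derivatives of $V$ are nonpositive.
- **(A2) Non-degeneracy.** $\partial^2V/\partial x_j^2\le1$ and $\mathbb E|X_j|\le L$ for all $j$.
- **(A3) Factors.** Each $j$ is assigned a factor $l(j)$ with $\partial^2V/\partial s_{l(j)}\partial x_j\le-\beta$. The conditional density of each factor given the other factors is at most 1.

We observe independent copies of $X$ after unknown strictly increasing transformations of its coordinates. The assumption therefore concerns only the copula.

Condition (A1) is multivariate total positivity of order two (MTP$_2$), which has been advocated for asset returns [3]. Condition (A2) prevents a variable from being almost determined by the others. Condition (A3) gives every variable a direct link to a factor.

**Example 1.** Let $X_j=m_j(S_{l(j)})+E_j$, with independent standard normal errors, smooth loadings with $m_j'\ge\beta$, and a smooth positive MTP$_2$ density for $S$. This model is in the class when the moment and density bounds hold.

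So is $X_j=S+E_j$, where $E$ is centred Gaussian and its precision matrix has nonpositive off-diagonal entries, diagonal at most 1 and row sums at least $\beta$. Heavy-tailed factors give tail dependence in such models [17]. The assumption also permits non-Gaussian interactions of any order.

**Theorem 1 (Conditional copulas have bounded order).** *Let Assumption 1 hold and let $D\subset\{1,\dots,d\}$.*

*(i) For every $\eta\in(0,1)$ and every increasing $f:\mathbb R^D\to[0,1]$, there is $J\subset D$ with*
$$\mathbb E\operatorname{Var}(f(X_D)\mid X_J)\le\eta,\qquad |J|\le M(\eta):=\exp\{(2r/(\beta\eta))^{C_0}\},$$
*where $C_0$ is an absolute constant.*

*(ii) For every $\varepsilon>0$ and distinct $a,b\notin D$, there is $J\subset D$, of size bounded in terms of $(\varepsilon,r,\beta,L)$ only, with*
$$\mathbb E\,\|C_{ab;D}(\cdot\,;U_D)-C_{ab;J}(\cdot\,;U_J)\|\le\varepsilon .$$

Part (i) is false for independent variables, as the majority function shows. The reason it holds here is that raising a factor raises all of its variables at once. A function that is sensitive to many of them passes from 0 to 1 within a short range of factor values, and outside that range the factors determine it.

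## 3. A decision tree test for all vine structures

### 3.1 The algorithm

There is one tuning parameter, an integer $q\ge2$. Let $\mathcal G=\{1/q,2/q,\dots,1\}$, and let $\hat P$ be the empirical law of the ranks divided by $n$. Fix $(a,b;D)$. For a partition $\Gamma$ of $[0,1]^D$, an index $j\in D$ and $x,y,t\in\mathcal G$, put
$$\hat K_\Gamma(x,y,j,t)=\sum_{\Lambda\in\Gamma}\hat P(\Lambda)\operatorname{Cov}_{\hat P}\big(\mathbf 1\{U_a\le x,U_b\le y\},\,\mathbf 1\{U_j\le t\}\mid U_D\in\Lambda\big).$$

1. Start with the trivial partition.
2. While some $\hat K_\Gamma(x,y,j,t)$ exceeds $q^{-2}$, choose one such quadruple and split every leaf according to $U_j\le t$.
3. In each final leaf $\Lambda$, form the $q\times q$ histogram of the ranks of $(X_a,X_b)$, taken to be uniform if the leaf is empty. Let $\hat C_\Lambda$ be its copula, and set $\hat C_{ab;D}(\cdot\,;z)=\hat C_\Lambda$ for $z\in\Lambda$.
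4. With $\bar C=\sum_\Lambda\hat P(\Lambda)\hat C_\Lambda$, return $\hat\Delta_{ab;D}=\sum_\Lambda\hat P(\Lambda)\|\hat C_\Lambda-\bar C\|$.

Quantile splits are also used in [18], and copulas conditional on boxes appear in [10]. Such copulas can vary even under the null hypothesis, because the conditional margins vary within a box. We therefore grow the tree until it explains the whole conditional distribution function. This function is monotone in $U_D$, although the conditional copula need not be.

### 3.2 Level and power

**Theorem 2 (Logarithmically many observations suffice).** *For all $\varepsilon,r,\beta,L$ there is $q_0$ with the following property. Let $q\ge q_0$, $d\ge3$, $\alpha\in(0,1)$ and*
$$n\ge2^{q^6}\log(d/\alpha).$$
*For every law in $\mathcal P_d(r,\beta,L)$, with probability at least $1-\alpha$, all triples $(a,b;D)$ satisfy*
$$\int\|\hat C_{ab;D}(\cdot\,;z)-C_{ab;D}(\cdot\,;z)\|\,dP_{U_D}(z)\le\frac\varepsilon3,\qquad|\hat\Delta_{ab;D}-\Delta_{ab;D}|\le\frac\varepsilon3 .$$
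*For fixed $q$, one triple takes $O(n|D|)$ operations after ranking.*

The test rejects an edge when $\hat\Delta_{ab;D}>\varepsilon/2$. With probability at least $1-\alpha$ it rejects no simplified edge and every edge with $\Delta_{ab;D}\ge\varepsilon$. The event covers all triples, so the vine may be selected from the same data. A whole vine takes $O(nd^3)$ operations.

Asymptotically, the constants of the class need not be known. Take $q=\lfloor\{\frac12\log_2(n/\log d)\}^{1/6}\rfloor$ and apply the theorem with $\log(d/\alpha)=\sqrt{n\log d}$. Both error probabilities then tend to zero, uniformly over each class, whenever $\log d=o(n)$.

The proof makes $2^{q_0^6}$ doubly exponential in a power of $1/\varepsilon$. The theorem thus settles the dependence on the dimension, but does not give practical sample sizes.

### 3.3 Lower bounds

Call $n$ *sufficient* for a class and a vine $\mathcal V$ if, within the class, some test separates $\Delta_{\mathcal V}=0$ from $\Delta_{\mathcal V}\ge\varepsilon$ with both error probabilities at most $1/3$.

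**Theorem 3 (Optimality and the role of the assumptions).** *Consider the class $\mathcal P_d(1,1/8,2)$. There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $d$, every sufficient $n$ satisfies:*

*(i) $n\ge c\log d$, for the D-vine;*

*(ii) $n\ge c\sqrt d$, for every vine, if the factor and (A3) are dropped;*

*(iii) $n\ge\exp(cd^{1/3})$, for every vine, if (A1) is dropped.*

*Moreover:*

*(iv) for fixed $d\ge3$, every vine and small $\varepsilon$, a sufficient $n$ satisfies $n\ge c_d\,\varepsilon^{-(d+6)/4}$ with $c_d>0$.*

By (i), the order $\log d$ is optimal. By (iv), its coefficient cannot be polynomial in $1/\varepsilon$ for any test against all alternatives.

## 4. The CCC test against monotone alternatives

Fast rates return when the alternative has a shape and the PPITs are available. Fix an edge whose lower trees are simplified. Its PPITs $(A,B)$ then equal the conditional probability integral transforms [18, proof of Theorem 1], so each is uniform and independent of $Z=U_D$. Put $\rho(z)=\operatorname{Corr}(A,B\mid Z=z)$.

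The base statistic of [18] with known observations is
$$T_n^\star=n(\hat\rho_1-\hat\rho_2)^2/(\hat\sigma_1^2+\hat\sigma_2^2).$$
It compares the sample correlations above and below the sample median of the mean of the coordinates of $Z$, using plug-in variance estimates. Its null law does not depend on the law of $Z$ and tends to $\chi^2(1)$.

We consider two designs.

- $Z$ is a subvector of a copula from $\mathcal P_d(1,\beta,L)$.
- $Z$ has an Archimedean copula whose generator $\psi$ is the Laplace transform of a nonconstant frailty $e^S$. Here we put $\beta=1$.

In both cases let $\theta=\mathbb E\tanh(\beta|S-S'|/2)>0$, where $S'$ is an independent copy of $S$. In the first case the density bound gives $\theta\ge\frac12\tanh(\beta/8)$.

**Theorem 4 (Dimension-free power).** *In either design, any two increasing events $\Lambda,\Lambda'$ in $Z$ satisfy*
$$\operatorname{Cov}(\mathbf 1_\Lambda,\mathbf 1_{\Lambda'})\ge\tfrac19\theta^2\operatorname{Var}(\mathbf 1_\Lambda)\operatorname{Var}(\mathbf 1_{\Lambda'}).\tag{1}$$
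*Suppose that $\rho$ is increasing or decreasing, with $\mathbb E|\rho(Z)-\mathbb E\rho(Z)|\ge\varepsilon$. Then the population correlations in the two halves differ by at least $\theta^2\varepsilon/18$. Consequently $T_n^\star\to\infty$ in probability whenever $n\theta^4\varepsilon^2\to\infty$, however fast the dimension grows.*

The penalized statistic of [18] is at least its base statistic, so it inherits this power. The rate $n^{-1/2}$ is optimal: for $\varepsilon\le1/3$, the FGM copula with parameter $3\varepsilon\operatorname{sign}(z_1-\frac12)$ is such an alternative, and its $\chi^2$-distance from independence is $\varepsilon^2$.

The theorem covers the Clayton conditioning vectors simulated in [18]. It does not cover their particular alternative, which is not monotone.

## 5. Conclusion

For totally positive factor copulas, testing the simplifying assumption against all violations of a fixed size requires a sample size of order $\log d$. With the same sample, all conditional copulas can be estimated without that assumption. The best dependence on $\varepsilon$ remains open. So does an extension of Theorem 2 to classes that include the Archimedean and Student copulas.

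## Appendix

### A.1 Preliminary lemmas

We use the following facts from Karlin and Rinott [22].

- A positive $C^2$ function is MTP$_2$ if and only if the mixed second derivatives of its logarithm are nonnegative.
- MTP$_2$ is preserved by fixing coordinates, integrating them out, restricting to boxes and exponential tilting.
- An MTP$_2$ law is *associated*: increasing functions have nonnegative covariance. Product laws are a special case.
- Under an MTP$_2$ law, the conditional expectation of an increasing function given a subvector is increasing.

Assumption 1 is in force in A.1–A.3.

**Lemma 1.** *Let $G$ be a set of factors and order $D$ arbitrarily. There is a standard normal vector $\xi$, indexed by $G$ followed by $D$, such that $(S_G,X_D)$ is an increasing function of $\xi$. Corresponding initial segments of the two vectors generate the same $\sigma$-fields, and $X_j-\xi_j$ is increasing in $\xi$ for $j\in D$. Also, every conditional density of $X_j$ given other coordinates is at most 1.*

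*Proof.* Generate each coordinate by evaluating its conditional quantile function, given the earlier coordinates, at $\Phi(\xi_j)$. By MTP$_2$ this map is increasing, and it is triangular and invertible.

Let $g$ be a conditional density of $X_j$, with cdf $F$. It remains to show that $g\le I(F)$, where $I=\varphi\circ\Phi^{-1}$. This gives both $g\le1$ and $(F^{-1}\circ\Phi)'\ge1$. It is a one-dimensional form of Caffarelli's contraction theorem [8], and has a short proof.

Mixtures of log-convex functions are log-convex, so $g(x)e^{x^2/2}$ is log-convex by (A2). For each $x$, a supporting line gives a number $b$ such that
$$g(y)\ge\lambda\varphi(y-x-b)\ \text{ for all }y,\qquad\lambda=g(x)/\varphi(b).$$
Hence $\lambda\le1$ and $F(x)=\lambda\Phi(-b)+(1-\lambda)w$ for some $w\in[0,1]$. Since $I$ is concave and nonnegative, $I(F(x))\ge\lambda\varphi(b)=g(x)$. ∎

**Lemma 2.** *Let $l\in G$, and let $T$ be a sum of distinct variables $X_j$ with $j\in D$ and $l(j)=l$. For bounded increasing $f(X_D)$, the function $\mu(s)=\mathbb E[f\mid S_G=s]$ is increasing, and its lower right derivative satisfies*
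$$\partial_l\mu(s)\ge\beta\operatorname{Cov}(f,T\mid S_G=s).$$

*Proof.* The function $e^{-V-\beta s_lT}$ is MTP$_2$, and stays so when we integrate out all coordinates except $(s_G,x_D)$. Therefore
$$p(x_D\mid s+te_l)=e^{\beta tT}R_t(x_D)\,p(x_D\mid s),$$
where $R_t>0$ is increasing for $t>0$ and decreasing for $t<0$.

Write $\mathbb E_s$ for expectation given $S_G=s$. Association and truncation give $\mathbb E_se^{\beta tT}\,\mathbb E_sR_t\le1$, so $T$ has all exponential moments. For $t>0$, association of the tilted law gives
$$\mu(s+te_l)\ge\mathbb E_s[fe^{\beta tT}]\big/\mathbb E_se^{\beta tT}.$$
Subtract $\mu(s)$, divide by $t$ and let $t\downarrow0$. ∎

The next lemma is the Gaussian form of Friedgut's theorem; compare [6, 16].

**Lemma 3.** *Let $\xi$ be standard normal, let $F(\xi)\in[0,1]$ be increasing, and put $i_j=\mathbb E[F\xi_j]$. Let $0<u\le1$. If $\sum_ji_j\le K$ and $i_j\le u^{2/u}$ for all $j\notin J$, then $\mathbb E\operatorname{Var}(F\mid\xi_J)\le3K\sqrt u$.*

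*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Replacing $F$ by $P_tF$ and letting $t\downarrow0$, we may assume that $F$ is smooth. Then $i_j=\mathbb E|\partial_jF|$. The Hermite expansion gives
$$\mathbb E\operatorname{Var}(F\mid\xi_J)\le\mathbb E[F(F-P_{4u}F)]+\sum_{j\notin J}\|\partial_jP_{2u}F\|_2^2 .$$

Let $\xi'$ be an independent copy of $\xi$, put $\xi_\omega=\xi\cos\omega+\xi'\sin\omega$, and let $\omega_0=\arccos e^{-4u}\le\sqrt{8u}$. The first term is at most $\frac12\mathbb E|F(\xi_{\omega_0})-F(\xi)|$. The velocity $d\xi_\omega/d\omega$ is standard normal and independent of $\xi_\omega$. So this term is at most $\frac12\omega_0\mathbb E|\nabla F|\le2K\sqrt u$.

For the second term put $g_j=\partial_jP_uF$. Mehler's formula gives $0\le g_j\le u^{-1/2}$ and $\mathbb Eg_j\le i_j$. Nelson's hypercontractive inequality states that $\|P_ug\|_2\le\|g\|_p$ for $p=1+e^{-2u}$. Hence, for $j\notin J$,
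$$\|\partial_jP_{2u}F\|_2^2\le\|g_j\|_p^2\le u^{-1/2}\,i_j^{\,1+\tanh u}\le\sqrt u\;i_j ,$$
because $\tanh u\ge u/2$. Sum over $j$. ∎

**Lemma 4.** *(a) Suppose each coordinate of $Y\in\mathbb R^k$ has conditional density at most 1 given the others. For increasing $g$ with values in $[0,1]$,*
$$\mathbb E[g(Y+\delta\mathbf 1)-g(Y-\delta\mathbf 1)]\le2\delta k .$$

*(b) Cut $[0,1]$ by a grid into intervals of length at most $2/w$, where $w\ge1$. Call an interval wide for $j$ if the corresponding range of $X_j$ is longer than $w^{-1/3}$. Then $U_j$ lies in a wide interval with probability at most $(L+8)w^{-1/3}$.*

*(c) Let $H_z$ be the cdf of $(U_a,U_b)$ given $U_D=z$. Let $\tilde H_z$ be continuous cdfs on $[0,1]^2$ with copulas $\tilde C_z$. With the maximum taken over pairs of points of the grid in (b),*
$$\mathbb E\|\tilde C_{U_D}-C_{ab;D}(\cdot\,;U_D)\|\le3\,\mathbb E\max|\tilde H_{U_D}-H_{U_D}|+6(L+9)w^{-1/3}.$$

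*Proof.* (a) Change one coordinate at a time. For increasing $h:\mathbb R\to[0,1]$ we have $\int\{h(y+\delta)-h(y-\delta)\}\,dy\le2\delta$.

(b) At most $4w^{2/3}$ wide intervals meet the range $|X_j|\le w^{1/3}$, and each has probability at most $2/w$. Markov's inequality covers the rest.

(c) Copulas are 1-Lipschitz in each argument, so their distance is at most $3\|\tilde H_z-H_z\|$. By monotonicity,
$$\|\tilde H_z-H_z\|\le\max|\tilde H_z-H_z|+\omega_a(z)+\omega_b(z),$$
where $\omega_j(z)$ is the largest conditional probability of a grid interval for $U_j$. Lemma 1 and (b) give $\mathbb E\omega_j\le(L+9)w^{-1/3}$. ∎

### A.2 Proof of Theorem 1

Put
$$\delta=\frac\eta{4r},\qquad m=\Big\lceil\Big(\frac4{\beta\delta}\log\frac{r2^{r+2}}\eta\Big)^2\Big\rceil,\qquad K=\frac r\beta+r+rm,\qquad u=\Big(\frac\eta{6K}\Big)^2,\qquad\gamma=u^{2/u}.$$
Let $G$ be the set of factors with at least $m$ assigned variables in $D$. Let $D_0$ consist of the variables in $D$ that are assigned to other factors, so $|D_0|\le rm$. If $G$ is empty, take $J=D$. Otherwise write $S$ for $S_G$ and put $\mu(s)=\mathbb E[f\mid S=s]$. The density bound in (A3) passes to this subvector by averaging.

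**Step 1: few variables matter, given the factors.** Put $c_j=\mathbb E\operatorname{Cov}(f,X_j\mid S)\ge0$. Since $\mu$ is increasing with values in $[0,1]$, the density bound gives $\mathbb E\,\partial_l\mu(S)\le1$. By Lemma 2,
$$\sum_{j\in D\setminus D_0}c_j\le r/\beta .$$
Let $J_1=D_0\cup\{j\in D:c_j>\gamma\}$. It has at most $rm+r/(\beta\gamma)$ elements.

Apply Lemma 1 with the variables of $J_1$ placed first in $D$, and write $f=F(\xi)$. Given $\xi_G$, both $F$ and $X_j-\xi_j$ are increasing functions of independent variables. Hence $i_j\le c_j$ for $j\in D$. For indices in $G$ or $D_0$ we use $i_j\le1$. Thus $\sum_ji_j\le K$, and Lemma 3 gives
$$\mathbb E\operatorname{Var}(f\mid S,X_{J_1})\le\eta/2.\tag{2}$$

**Step 2: few variables locate the factors.** For each $l\in G$ choose a set $I_l\subset D$ of $m$ variables assigned to $l$. Put $J=J_1\cup\bigcup_lI_l$. Then $|J|\le M(\eta)$ for a suitable $C_0$. Let $S'$ be a conditionally independent copy of $S$ given $X_J$. We claim that
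$$\mathbb P(\|S-S'\|>\delta)\le\eta/2.\tag{3}$$

Fix $l$, and put $T=\sum_{j\in I_l}X_j$ and $\zeta=\sum_{j\in I_l}\xi_j$. Since $T-\zeta$ is increasing in $\xi$, for every $s$ and $t$,
$$\mathbb E_s|T-t|\ge\mathbb E_s[(T-t)\operatorname{sign}\zeta]\ge\mathbb E|\zeta|\ge\sqrt m/2 .$$
With $\pi(s)=\mathbb P(T>t\mid S=s)$, it follows that
$$\operatorname{Cov}_s(\mathbf 1\{T>t\},T)=\pi(1-\pi)\{\mathbb E_s[T-t\mid T>t]+\mathbb E_s[t-T\mid T\le t]\}\ge\pi(1-\pi)\sqrt m/2 .$$
By Lemma 2, the increasing function $\operatorname{logit}\pi$ has slope at least $\beta\sqrt m/2$ in $s_l$.

Let $\operatorname{med}(s)$ be the conditional median of $T$, which is increasing in $s$. By the slope bound, each of the events
$$T\le\operatorname{med}(S-\delta e_l/2),\qquad T>\operatorname{med}(S'+\delta e_l/2)$$
has probability at most $e^{-\beta\delta\sqrt m/4}$. For the second event we use that $(S',T)$ has the same law as $(S,T)$. If $S\ge S'+\delta e_l$ coordinatewise, one of the two events must occur.

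Given $X_J$, the vector $(S,-S')$ is associated, and each event $S_k\ge S'_k$ has probability at least $1/2$. Therefore
$$\mathbb P(S_l\ge S_l'+\delta)\le2^{r-1}\,\mathbb P(S\ge S'+\delta e_l)\le2^re^{-\beta\delta\sqrt m/4}.$$
Symmetry, a union bound and the choice of $m$ prove (3).

**Step 3: eliminating the factors.** The function $h(s,x)=\mathbb E[f\mid S=s,X_J=x]$ is increasing. The law of total variance, (2) and (3) give
$$\begin{aligned}\mathbb E\operatorname{Var}(f\mid X_J)&=\mathbb E\operatorname{Var}(f\mid S,X_J)+\tfrac12\mathbb E\{h(S,X_J)-h(S',X_J)\}^2\\&\le\tfrac34\eta+\tfrac12\mathbb E[h(S+\delta\mathbf 1,X_J)-h(S-\delta\mathbf 1,X_J)].\end{aligned}$$
Since $X_J$ is stochastically increasing in $S$,
$$\mathbb E_sh(s+\delta\mathbf 1,X_J)\le\mu(s+\delta\mathbf 1),\qquad\mathbb E_sh(s-\delta\mathbf 1,X_J)\ge\mu(s-\delta\mathbf 1).$$
By Lemma 4(a), the last term is at most $\delta r=\eta/4$. This proves (i).

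For (ii), apply (i) to the $w^2$ increasing functions $1-H_z(i/w,k/w)$, $1\le i,k\le w$. Let $J$ be the union of the resulting sets, so $|J|\le w^2M(\eta)$. Take $\tilde H$ in Lemma 4(c) to be the conditional cdf given $U_J$. The error is at most $3w\sqrt\eta+6(L+9)w^{-1/3}$. Choose $w$ first and then $\eta$. ∎

### A.3 Proof of Theorem 2

**Step 1: the tree is shallow.** Under $\hat P$, a split triggered by $(x,y,j,t)$ lowers the mean within-leaf variance of $\mathbf 1\{U_a\le x,U_b\le y\}$ by at least $4\hat K_\Gamma(x,y,j,t)^2>4q^{-4}$. This follows from Jensen's inequality, since the splitting indicator has variance at most $1/4$ in each leaf.

No mean within-leaf variance can increase, and the $q^2$ of them initially sum to at most $q^2/4$. So there are at most $q^6/16$ rounds and at most $N=2^{q^6/16}$ leaves. This also gives the running time.

**Step 2: one event controls all trees.** Let $h=\lfloor q^6/16\rfloor+3$. Let $\mathcal B$ consist of the intersections of at most $h$ sets of the form $\{u_j\le t\}$ or $\{u_j>t\}$, with $t\in\mathcal G$. Then $|\mathcal B|\le(2dq)^h$. By Hoeffding's inequality, with probability at least $1-\alpha$, the empirical law of the true $U$'s is within
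$$e_0=\big[\{h\log(2dq)+\log(2/\alpha)\}/(2n)\big]^{1/2}$$
of $P$ on all of $\mathcal B$. We work on this event.

The observations with $U_j\le t$ and those with normalized rank at most $t$ form nested sets, whose sizes differ by at most $ne_0+1$. Hence $|\hat P-P|\le e_1:=(h+1)(e_0+1/n)$ on $\mathcal B$. By the assumption on $n$, we have $4Ne_1\le q^{-2}$ once $q$ exceeds an absolute constant.

The map $(x,y,z)\mapsto xy/z$ has partial derivatives bounded by 1 on the convex cone $0\le x,y\le z$. Thus $\hat K_\Gamma$ differs from its population version $K_\Gamma$ by at most $4Ne_1$. For every triple $(a,b;D)$, the final partition therefore satisfies
$$K_\Gamma(x,y,j,t)\le2q^{-2}\quad\text{for all }x,y,j,t.\tag{4}$$

**Step 3: the tree does not stop too early.** From now on, expectations refer to a new observation, with $\Gamma$ held fixed. Fix $x,y\in\mathcal G$ and let $f=1-H_{U_D}(x,y)$. Take $J$ from Theorem 1(i), and put $M=M(\eta)$ and $g=\mathbb E[f\mid X_J]$, which is increasing.

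On each cell of the $q$-quantile grid of $X_J$, replace $g$ by its value at one point of the cell. Call the result $\tilde g$. On cells with no wide side,
$$|g-\tilde g|\le g(X_J+q^{-1/3}\mathbf 1)-g(X_J-q^{-1/3}\mathbf 1).$$
Lemma 4(a) and (b), with $w=q$, give
$$\mathbb E|f-\tilde g|\le\sqrt\eta+M(L+10)q^{-1/3}.$$

We now use a covariance domination argument of Newman [21]. Put $Q=\sum_{j\in J}\sum_{t\in\mathcal G}\mathbf 1\{U_j>t\}$. Moving up to another cell raises $Q$ by at least 1, so $Q-\tilde g$ is increasing. Each leaf is a box, and its conditional law is associated. Hence $\operatorname{Cov}(f,\tilde g\mid\Lambda)\le\operatorname{Cov}(f,Q\mid\Lambda)$, and
$$\operatorname{Var}(f\mid\Lambda)\le\operatorname{Cov}(f,Q\mid\Lambda)+\mathbb E\big[|f-\tilde g|\bigm|\Lambda\big].$$
Average over the leaves. The covariance term becomes $\sum_{j\in J}\sum_tK_\Gamma(x,y,j,t)$, which is at most $2M/q$ by (4). Thus
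$$\mathbb E\operatorname{Var}(H_{U_D}(x,y)\mid\Gamma)\le v:=\sqrt\eta+M(\eta)(L+12)q^{-1/3}.\tag{5}$$

**Step 4: from distribution functions to copulas.** Let $H_\Lambda$ and $\hat H_\Lambda$ be the true cdf and the histogram cdf in leaf $\Lambda$. On $\mathcal G^2$ we have $P(\Lambda)|\hat H_\Lambda-H_\Lambda|\le2e_1$, also for empty leaves.

For $w\le q$, use the subgrid $\lceil iq/w\rceil/q$, $1\le i\le w$, in Lemma 4(c). By (5), the integrated error of $\hat C_{ab;D}$ is at most
$$e_2=3w\sqrt v+6Ne_1+6(L+9)w^{-1/3}.$$
The triangle inequality gives $|\hat\Delta_{ab;D}-\Delta_{ab;D}|\le2e_2+2Ne_1$. Choose $w$, then $\eta$, then $q_0$ so that this is at most $\varepsilon/3$ for all $q\ge q_0$. None of these choices involves $d$. ∎

### A.4 Proof of Theorem 3

We use the standard second moment method. Let $L_\sigma$ be the one-observation likelihood ratio of a random alternative against a fixed null law. A sufficient $n$ forces a total variation distance of at least $1/3$ between the null and the mixture. For independent $\sigma,\sigma'$, this implies
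$$\mathbb E_{\sigma,\sigma'}(\mathbb E_0L_\sigma L_{\sigma'})^n\ge13/9.\tag{6}$$
Revealing $S$ can only help the test, so we may include it in the observation.

Below, $S\sim N(0,1)$, and $\lambda>0$ is a small constant. The functions $g$ and $w$ are smooth, nonzero and compactly supported, with $g$ odd and $w\ge0$. In (ii)–(iv), $(a,b;D)$ is the last edge of the vine and $k=|D|=d-2$. Gaussian laws are simplified for every vine.

**(i)** Under the null let $X=S\mathbf 1+E$, with $E$ centred Gaussian. Its precision matrix has diagonal $1/2$, entries $-1/8$ within each of $\lfloor d/3\rfloor$ consecutive triples, and zeros elsewhere.

Alternative $i$ adds $\lambda w(s)g(x_1)g(x_2)g(x_3)$ to the conditional density of the $i$th triple given $S=s$. The derivative inequalities in these four variables hold with slack under the null, so Assumption 1 persists for small $\lambda$.

The bivariate margins of the triple are unchanged. Its conditional copula in the second tree is changed exactly where $g(x_2)\ne0$. The violation therefore has a fixed positive size.

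The triples are independent given $S$. Thus $\mathbb E_0L_iL_{i'}=1$ for $i\ne i'$, and $\mathbb E_0L_i^2\le2$ for small $\lambda$. The left side of (6) is at most $1+2^n/\lfloor d/3\rfloor$.

**(ii)** Consider the laws $\frac12N(0,I)+\frac12N(v,I)$ with $v\in[0,1]^d$. They satisfy (A1) and (A2). The null takes $v=e_a+e_b$. It is simplified for every vine, because each coordinate other than $a,b$ is independent of all the rest.

The alternative takes $v=e_a+e_b+m^{-1/2}\mathbf 1_B$, where $B$ is a uniform subset of $D$ of size $m=\lfloor\sqrt k\rfloor$. Put $W=m^{-1/2}\sum_{j\in B}X_j$. Given $X_D$, the pair $(X_a,X_b)$ is a mixture of $N(0,I_2)$ and $N(\mathbf 1,I_2)$ with odds $e^{W-1/2}$. Its copula is never the product copula, but tends to it as $W\to-\infty$. The law of $W$ does not depend on $d$, so the violation has a fixed positive size.

Here $L_B=1+\pi(X_a,X_b)(e^{W-1/2}-1)$ for a function $0\le\pi\le1$. Hence $\mathbb E_0L_BL_{B'}\le e^{|B\cap B'|/m}$. Bounding the hypergeometric moment generating function by the binomial one, the left side of (6) is at most $\exp\{(m^2/k)(e^{n/m}-1)\}$.

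**(iii)** Under the null let $X_j=S+2\xi_j$, with independent standard normal $\xi_j$. Choose $m=\lfloor(k/2)^{1/3}\rfloor$ disjoint blocks of size $2m^2$ in $D$. Let $W_i$ be the sum over block $i$ with half of the signs reversed. The $W_i$ are independent $N(0,8m^2)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, zero near 0 and equal to 1 outside $[-1,1]$. For a uniformly chosen odd map $\sigma:\{\pm1\}^m\to\{\pm1\}$, put
$$F=\sigma(\operatorname{sign}W)\prod_i\chi(W_i),\qquad L_\sigma=1+\lambda F\tanh(X_a-S)\tanh(X_b-S).$$
The first and second partial derivatives of $\log L_\sigma$ are $O(\lambda)$ uniformly in $d$, and the univariate margins are unchanged. So (A2) and (A3) persist. Also $\mathbb EF=0$, and $\mathbb E|F|\ge1/2$ by a union bound.

Given $X_D$, the factor is normal with some mean $\mu$ and a nonrandom variance $\tau^2\le1$. The conditional margins of $X_a$ and $X_b$ are unchanged and have median $\mu$. Therefore
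$$C_{ab;D}(\tfrac12,\tfrac12;U_D)=\text{const}+\lambda F\,\mathbb E[G(\tau\xi_1)^2],\qquad G(t)=\mathbb E[\tanh(2\xi_1)\mathbf 1\{2\xi_1\le t\}]<0 .$$
The coefficient of $F$ is bounded away from zero, and hence so is the violation.

Finally, $\mathbb E_0L_\sigma L_{\sigma'}-1$ is a constant in $[0,1]$ times the mean of $2^{m-1}$ independent signs. The left side of (6) is at most $\exp(n^2/2^m)$.

**(iv)** In this part constants may depend on $d$. Take the null of (i), but with all off-diagonal precision entries equal to $-1/(4d)$. Divide $[0,1]^D$ into cubes of side $h$. Let $F_\sigma$ be a sum of rescaled copies of a fixed smooth bump, one in each cube, with height $h^2$ and independent signs. Add $\lambda w(s)g(x_a)g(x_b)F_\sigma(x_D)$ to the density. For small $\lambda$, Assumption 1 persists uniformly in $h$.

The conditional margins are unchanged, and the conditional copula moves by at least $ch^2$ on average. It is unchanged outside $[0,1]^D$, an event of probability at least $1/2$. The triangle inequality gives $\Delta_{ab;D}\ge ch^2/3$.

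Now $\mathbb E_0L_\sigma L_{\sigma'}-1$ is a sum of $h^{-k}$ independent signs with coefficients $O(h^{4+k})$. The left side of (6) is at most $\exp(Cn^2h^{8+k})$. Take $h^2$ of order $\varepsilon$. ∎

### A.5 Proof of Theorem 4

Let $\Lambda$ be an increasing event with probability in $(0,1)$, and put $\mu(s)=\mathbb P(\Lambda\mid S=s)$. We first show that $\operatorname{logit}\mu$ has slope at least $\beta$.

In the first design, use Lemma 1 and fix $S=s$. Let $t_j$ be the Gaussian measure of the section of $\Lambda$ in direction $\xi_j$. This section is a half-line. Lemma 2, the inequality $\varphi\ge\Phi(1-\Phi)$ and the Efron–Stein inequality give
$$\mu'(s)/\beta\ge\sum_j\mathbb E_s[\mathbf 1_\Lambda\xi_j]=\sum_j\mathbb E_s\varphi(\Phi^{-1}(t_j))\ge\sum_j\mathbb E_s[t_j(1-t_j)]\ge\mu(1-\mu).$$

In the second design, given $e^S=v$, the coordinates are independent with cdf $e^{-v\psi^{-1}}$. Put $p(v)=1-\mu(\log v)$. At $v=m/N$, the vector $Z$ is the coordinatewise maximum of $m$ independent vectors with the law at $1/N$. If this maximum is outside $\Lambda$, so is every maximum of $m-1$ of them. The Loomis–Whitney inequality for product measures [11] gives
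$$p(m/N)^{m-1}\le p((m-1)/N)^m .$$
Thus $\lambda(v)=-v^{-1}\log p(v)$ is increasing on the rationals, and everywhere by monotonicity of $p$. Hence $(e^{v\lambda(v)}-1)/v$, the odds of $\Lambda$ divided by $v$, is increasing. This is the claimed slope.

Now write $\mu=\mu(S)$, $\tilde\mu=\mu(S')$ and $\mathcal D(\mu)=\frac12\mathbb E|\mu-\tilde\mu|$. Put $\tau(s,s')=\tanh(\beta|s-s'|/2)$. The slope bound gives
$$|\mu-\tilde\mu|\ge\tau\{\mu(1-\tilde\mu)+\tilde\mu(1-\mu)\}\ge\tau\{\mu(1-\mu)+\tilde\mu(1-\tilde\mu)\}.$$
Since $\tau$ is a metric, $\mathbb E\tau(s,S')\ge\theta/2$ for every $s$. Therefore $\mathcal D(\mu)\ge\frac\theta2\mathbb E[\mu(1-\mu)]$. Also $\mathcal D(\mu)\ge\operatorname{Var}\mu$. Together these give $\mathcal D(\mu)\ge\frac\theta3\operatorname{Var}(\mathbf 1_\Lambda)$.

Define $\nu$ for $\Lambda'$ in the same way. Conditional association gives $\operatorname{Cov}(\mathbf 1_\Lambda,\mathbf 1_{\Lambda'})\ge\operatorname{Cov}(\mu,\nu)$. The upper level sets of $\mu$ and $\nu$ are nested, and the covariance of two nested indicators is at least the product of their variances. Integrating over both levels gives $\operatorname{Cov}(\mu,\nu)\ge\mathcal D(\mu)\mathcal D(\nu)$. This proves (1).

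Finally, let $\Lambda$ be the event that the mean of $Z$ exceeds its population median. Since $A$ and $B$ are each independent of $Z$, their correlation within a half is the average of $\rho$ over it. For increasing $\rho$, (1) gives
$$|\rho_1-\rho_2|=4\int\operatorname{Cov}(\mathbf 1\{\rho>t\},\mathbf 1_\Lambda)\,dt\ge\frac{\theta^2}{18}\,\mathbb E|\rho(Z)-\rho(Z')|\ge\frac{\theta^2\varepsilon}{18},$$
where $Z'$ is an independent copy of $Z$. For decreasing $\rho$, apply this to $-\rho$.

The sample and population splits differ in $O_P(\sqrt n)$ observations, uniformly over the designs. The variables $A,B$ are bounded and have variance $1/12$ in each half. Hence, uniformly,
$$\hat\rho_1-\hat\rho_2=\rho_1-\rho_2+O_P(n^{-1/2}),\qquad\hat\sigma_1^2+\hat\sigma_2^2=O_P(1).$$
The claim about $T_n^\star$ follows. ∎
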